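\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Prob}[1]{\mathbf{P}\left\{#1\right\}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\hth}{\hat\theta_n}
\newcommand{\nn}{\mathbf{n}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Can the Median Interpoint Distance\\ Be Superefficient?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 2009, M.~Mayer gave the median interpoint distance as an example of an asymptotically normal $U$-quantile-statistic. The underlying theorem requires a certain variance to be positive. For uniform points on a circle this variance vanishes, and the error drops from order $n^{-1/2}$ to order $n^{-1}$. We ask whether points with a bounded density in $\R^d$ can also beat the rate $n^{-1/2}$. For every norm, the variance condition turns out to follow from the other hypothesis of the theorem. For the Euclidean norm, the median never beats $n^{-1/2}$, and if $d\neq2$, neither does any other quantile. The plane is a true exception: for every large integer $q$ we construct a continuous, compactly supported density for which the sample $1/q$-quantile converges at rate $n^{-1/2-\varepsilon}$.
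\end{abstract}

\section{Introduction}

Let $\xi_1,\dots,\xi_n$ be i.i.d.\ points with law $\mu$ in $\R^d$. Fix a norm $\|\cdot\|$, write $B(x,s)$ for its closed balls, and put
\[
 F(s)=\Prob{\|\xi_1-\xi_2\|\le s},\qquad
 U_n(s)=\binom n2^{-1}\sum_{i<j}\mathbf 1\{\|\xi_i-\xi_j\|\le s\}.
\]
For $0<p<1$, the $p$th quantile of the interpoint distance and its sample version are
\[
 \theta=\inf\{s:F(s)\ge p\},\qquad \hth=\inf\{s:U_n(s)\ge p\}.
\]
Let $\psi_s(x)=\mu(B(x,s))$ and $\zeta=\Var\psi_\theta(\xi_1)$. By Theorem~2.1 of Mayer~\cite{mayer}, if $F$ has a derivative $f(\theta)>0$ at $\theta$ and if $\zeta>0$, then
\begin{equation}\label{eq:clt}
 n^{1/2}(\hth-\theta)\xrightarrow{d}\mathcal N\bigl(0,\,4\zeta/f(\theta)^2\bigr).
\end{equation}
Mayer applies this to the median for a continuous density and an arbitrary norm. He gives integral formulas for $\zeta$ and $f(\theta)$, but does not examine when they are positive.

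The equality $\zeta=0$ says that almost all balls of radius $\theta$ centred in the support have the same mass. This is a one-radius version of the condition defining uniformly distributed measures, see Kirchheim and Preiss~\cite{kp}. It can speed up the convergence a great deal. For the uniform law on a Euclidean circle, every $\psi_s$ is constant on the support. Hence $\Var U_n(s)=O(n^{-2})$ uniformly in $s$, and $\hth-\theta=O_P(n^{-1})$. Let us call $\hth$ \emph{superefficient} at $\mu$ if $n^{1/2}(\hth-\theta)\to0$ in probability. In this article we ask whether this can happen when $\mu$ has a bounded density.

Normal limits and Bahadur representations for $U$-quantiles go back to Serfling~\cite{serfling84} and Choudhury and Serfling~\cite{cs}; see also Arcones~\cite{arcones}. Ferger~\cite{ferger} describes limit laws under other normalizations. These results take the local behaviour of $F$ as an input, whereas our question is which behaviour the geometry permits. Garreau, Jitkrittum and Kanagawa~\cite{gjk} prove a two-sample version of (\ref{eq:clt}) for the median heuristic of kernel methods. Their limit variance may vanish, and they leave that case aside, expecting faster non-Gaussian convergence of the underlying $U$-statistic. Pinelis~\cite{pinelis} gives non-degeneracy criteria for Kendall's and Spearman's coefficients. We know of no earlier answer for interpoint distances.

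Section~\ref{se:main} states the results. They are proved in Sections~\ref{se:p1}--\ref{se:p3}, and Section~\ref{se:ex} contains two examples.

\section{Rate of convergence}\label{se:main}

From now on $\mu$ has a bounded density $g$. Then $f=F'$ exists and is continuous on $(0,\infty)$, see (\ref{eq:f}). Our first result removes one of the two hypotheses of (\ref{eq:clt}).

\begin{theorem}\label{th:1}
For every $d$, every norm and every $p$, $f(\theta)>0$ implies $\zeta>0$. Thus \emph{(\ref{eq:clt})} holds, with positive variance, whenever $f(\theta)>0$.
\end{theorem}

So if $\zeta=0$, two effects compete. The fluctuations of $U_n(\theta)$ shrink to order $1/n$, but $F$ becomes flat at $\theta$. The next theorem says that the first effect usually cannot prevail.

\begin{theorem}\label{th:2}
Let the norm be Euclidean and $f(\theta)=0$. Assume that $d\neq2$ or $p\ge1/2$.
\begin{enumerate}
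\item[(i)] We have $\displaystyle\lim_{x\downarrow0}\limsup_{n\to\infty}\Prob{n^{1/2}|\hth-\theta|<x}=0$.
\item[(ii)] If $g$ is continuous or $d\ge3$, then $n^{1/2}|\hth-\theta|\to\infty$ in probability.
\end{enumerate}
\end{theorem}

Together, the two theorems answer the question in the title.

\begin{corollary}
The Euclidean median interpoint distance is not superefficient at any bounded density in any dimension. If the density is also continuous, then $n^{1/2}(\hth-\theta)$ either has a non-degenerate normal limit or tends to infinity in absolute value, in probability.
\end{corollary}

The restriction on $d$ and $p$ cannot be dropped.

\begin{theorem}\label{th:3}
There are $\varepsilon>0$ and $q_0$ such that for every integer $q\ge q_0$ there is a continuous, compactly supported density on the Euclidean plane for which, with $p=1/q$,
\[
 \Prob{|\hth-\theta|>n^{-1/2-\varepsilon}}\to0 .
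\]
\end{theorem}

Hence a Euclidean interpoint quantile can be superefficient at a bounded density if and only if $d=2$.

\begin{remark}
Our $\varepsilon$ is very small and our $q_0$ is very large. We do not decide which other levels $p<1/2$ admit superefficiency in the plane, nor whether Theorem~\ref{th:2} holds for other norms.
\end{remark}

\section{Proof of Theorem \ref{th:1}}\label{se:p1}

In all proofs we rescale so that $\theta=1$. We write $B(x)=B(x,1)$ and $\psi=\psi_1$, and we let $K$ be the support of $\mu$. We take $g=0$ outside $K$.

Let $S$ be the unit sphere of the norm, with Euclidean surface measure $dS$ and outer unit normal $\nn$. The difference $\xi_2-\xi_1$ has the density $\rho(z)=\int g(x)g(x+z)\,dx$, which is continuous because $g\in L^2$. In polar coordinates,
\begin{equation}\label{eq:f}
 f(s)=s^{d-1}\int_S\rho(sz)\,\langle z,\nn(z)\rangle\,dS(z).
\end{equation}
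The theorem follows from an identity of virial, or Pohozaev, type.

\begin{proof}[Proof of Theorem \ref{th:1}]
Suppose that $\zeta=0$. The function $\psi$ is Lipschitz, so $\psi=p$ everywhere on $K$. Then $K$ contains at most $1/p$ points with mutual distances above $2$, so it is compact. By the divergence theorem,
\[
 \nabla\psi(x)=\int_S g(x+z)\,\nn(z)\,dS(z)
\]
in the sense of distributions, and hence almost everywhere. The gradient of a Lipschitz function vanishes almost everywhere on each level set. Therefore
\[
 0=\int g(x)\langle x,\nabla\psi(x)\rangle\,dx
  =\int\!\!\int_S g(x)g(x+z)\langle x,\nn(z)\rangle\,dS(z)\,dx .
\]
The substitution $(x,z)\mapsto(x+z,-z)$ replaces $\langle x,\nn(z)\rangle$ by $-\langle x+z,\nn(z)\rangle$. Adding the two forms of the integral and using (\ref{eq:f}), we get $f(1)=0$.
\end{proof}

\section{Proof of Theorem \ref{th:2}}\label{se:p2}

The norm is now Euclidean and is denoted by $|\cdot|$. In dimensions one and two we need a geometric estimate.

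\begin{proposition}\label{pr:near}
Let $\zeta=0$. If $d=1$, or if $d=2$ and $p\ge1/2$, then
\[
 E_t=\bigl\{(x,y):g(x)g(y)>0,\ \bigl||x-y|-1\bigr|\le t\bigr\}
\]
has Lebesgue measure $O(t^2)$ as $t\downarrow0$.
\end{proposition}

\begin{proof}
Let $d=1$. Put $a=\min K$, and let $b$ be the right end of the support of the restriction of $\mu$ to $[a,a+1]$. Then $\mu[a,b]=\psi(a)=p=\psi(b)$, so $\mu(b,b+1]=0$. Repeating this on $[b+1,\infty)$, we cover $K$ by finitely many intervals of length at most $1$, separated by gaps of length at least $1$. If $(x,y)\in E_t$, then both $x$ and $y$ lie within $t$ of an endpoint. This proves the assertion for $d=1$.

Let $d=2$ and $p\ge1/2$. By compactness it suffices to fix $u,v\in K$ with $|u-v|=1$ and to bound the measure of $E_t\cap(D_u\times D_v)$, where $D_u,D_v$ are small closed discs about $u,v$. We claim that, possibly after exchanging $u$ and $v$, there is a unit vector $e$ with $\langle e,v-u\rangle>0$ such that, for $D_u$ small enough,
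\begin{equation}\label{eq:nest}
 K\cap B(x)\subset B(x')\quad\text{whenever }x,x'\in K\cap D_u,\ x'=x+se,\ s>0 .
\end{equation}

\emph{Step 1: the claim gives the bound.} Since $\psi(x)=\psi(x')$, (\ref{eq:nest}) implies $\mu(B(x')\setminus B(x))=0$. Shrink the discs so that, for some $c>0$, the derivative of $x\mapsto|x-y|$ in direction $e$ is at most $-c$ on $D_u\times D_v$. On a line with direction $e$, let $x_-$ and $x_+$ be the first and last points of $K\cap D_u$. Suppose that $x$ lies between them, at distance more than $t/c$ from both. Then every $y\in D_v$ with $||x-y|-1|\le t$ lies in $B(x_+)\setminus B(x_-)$, where $g=0$ almost everywhere. The remaining points $x$ between $x_-$ and $x_+$ have total length at most $2t/c$, and for each of them $y$ is confined to an annulus of area $O(t)$. Fubini's theorem gives the bound.

\emph{Step 2: remote points.} Call $w\in K$ \emph{remote} if $|w-w'|>2$ for some $w'\in K$. For $y\in K$ close to such a $w$, the closed discs $B(y)$ and $B(w')$ are disjoint and have mass at least $1/2$ each, so they cover $K$. Thus
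\begin{equation}\label{eq:remote}
 K\cap B(y)=K\setminus B(w').
\end{equation}
This set is open in $K$ and does not depend on $y$. In particular, the claim holds if $u$ or $v$ is remote. So assume that $u$ and $v$ belong to the set $K_0$ of non-remote points of $K$, which is compact and has diameter at most $2$.

Suppose that some unit vector $e$ satisfies
\begin{equation}\label{eq:half}
 \langle e,w-u\rangle>0\quad\text{for all }w\in K_0\text{ with }|w-u|=1 .
\end{equation}
If (\ref{eq:nest}) failed for every $D_u$, there would be points $x_j$ and $x_j'=x_j+s_je$ of $K$ tending to $u$, with $s_j>0$, and points $y_j\in K\cap B(x_j)\setminus B(x_j')$ tending to some $w$. Then $|w-u|=1$ and $\langle e,w-u\rangle\le0$, so $w$ is remote. By (\ref{eq:remote}), $K\cap B(y_j)$ is eventually a fixed neighbourhood of $u$ in $K$, and hence contains $x_j'$. This is a contradiction, so (\ref{eq:half}) implies the claim.

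\emph{Step 3: condition \emph{(\ref{eq:half})} can be met at $u$ or at $v$.} Suppose not. For every $y\in K_0$ there is then a $w\in K_0$ with $|w-u|=1$ and $\langle y-u,w-u\rangle\le0$. As $|y-w|\le2$, we get $|y-u|\le\sqrt3$. Likewise $|y-v|\le\sqrt3$.

Take complex coordinates with $u=0$ and $v=1$. Let $\alpha_\pm$ and $\beta_\pm$ be the largest angles in $[0,\pi]$ with
\[
 e^{\pm i\alpha_\pm}\in K_0,\qquad 1-e^{\mp i\beta_\pm}\in K_0 .
\]
By assumption, $\alpha_++\alpha_-\ge\pi$ and $\beta_++\beta_-\ge\pi$. The distance bounds show that all four angles are at most $2\pi/3$, and hence at least $\pi/3$. For $(\alpha,\beta)=(\alpha_+,\beta_-)$ or $(\alpha_-,\beta_+)$, the bound on the diameter reads
\[
 |e^{i\alpha}+e^{i\beta}-1|\le2 .
\]
The imaginary part here is at least $\sqrt3$. If $\alpha+\beta\ge\pi$, the real part is at most $-1$, which forces $\{\alpha,\beta\}=\{\pi/3,2\pi/3\}$. As the four angles sum to at least $2\pi$, this applies to one pair and then to the other. Up to reflection, $\alpha_+=\pi/3$ and $\alpha_-=\beta_-=2\pi/3$. So $K$ contains the points $e^{i\pi/3}$, $e^{-2\pi i/3}$ and $1-e^{2\pi i/3}$, whose mutual distances equal $2$. This gives $3p\le1$, a contradiction.
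\end{proof}

\begin{proof}[Proof of Theorem \ref{th:2}]
Put $N(t)=F(1+t)-F(1-t)$. Let $m=1$ if $\zeta>0$ and $m=2$ if $\zeta=0$. We first show that $N(t)=O(t^m)$, and that $N(t)=o(t^m)$ under the hypothesis of (ii).

For $m=1$ this follows from $f(1)=0$. For $m=2$ and $d\le2$, Proposition~\ref{pr:near} gives $N(t)=O(t^2)$. If $g$ is continuous, then $f(1)=0$ and (\ref{eq:f}) imply that $g(x)g(y)=0$ whenever $|x-y|=1$. Hence $\sup_{E_t}g(x)g(y)\to0$, and $N(t)=o(t^2)$.

For $d\ge3$ we use the standard Fourier formula for distance densities, cf.\ Mattila and Sj\"olin~\cite{ms}:
\begin{gather}
 f(s)=c_d\,s^{d-1}\int J(s|y|)\,|\hat g(y)|^2\,dy,\label{eq:fourier}\\
 J(x)=\int_{-1}^1\cos(xu)(1-u^2)^{(d-3)/2}\,du.\notag
\end{gather}
The function $u(1-u^2)^{(d-3)/2}$ has bounded variation, so integration by parts shows that $xJ'(x)$ is bounded. Since $\hat g\in L^2$, it follows that $f$ is continuously differentiable on $(0,\infty)$. From $f\ge0$ and $f(1)=0$ we get $f'(1)=0$, and thus $N(t)=o(t^2)$.

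By the limit theorems for $U$-statistics \cite[Section 5.5]{serfling80}, $n^{m/2}(U_n(1)-p)$ converges in law to a variable $W$. For $m=1$ it is $\mathcal N(0,4\zeta)$. For $m=2$ it is $\sum_j\lambda_j(W_j^2-1)$, with independent standard normal $W_j$ and $\sum_j\lambda_j^2=p(1-p)$. In both cases $W$ has no atoms.

If $|\hth-1|<t$, then both $p$ and $U_n(1)$ lie in $[U_n(1-t),U_n(1+t)]$, an interval of expected length $N(t)$. By Markov's inequality, for all $x,\delta>0$,
\[
 \limsup_{n}\Prob{n^{1/2}|\hth-1|<x}\le\Prob{|W|\le\delta}
 +\frac1\delta\limsup_n n^{m/2}N(xn^{-1/2}).
\]
The last term is $O(x^m/\delta)$, and it is $0$ in case (ii). Both assertions follow.
\end{proof}

\begin{remark}
For $d=2$, (\ref{eq:fourier}) holds with $|J(x)|+|J'(x)|=O(x^{-1/2})$. So $f(1)=0$ implies $N(t)=O(t^{3/2})$, and the last step of the proof shows that $\varepsilon$ in Theorem~\ref{th:3} cannot exceed $1/6$. If $\int|y|^{1/2}|\hat g(y)|^2dy<\infty$, then $f$ is continuously differentiable and conclusion (ii) holds for all $p$. The density in Theorem~\ref{th:3} therefore has to be rough.
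\end{remark}

\section{Proof of Theorem \ref{th:3}}\label{se:p3}

\begin{proposition}\label{pr:constr}
There are $\eta\in(0,1)$ and $q_0$ such that for every integer $q\ge q_0$ some continuous, compactly supported planar density satisfies $\psi=1/q$ on $K$ and
\[
 |F(1\pm t)-1/q|\ge t^{2-\eta}\quad\text{for all small }t>0 .
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{th:3}]
For this density and $p=1/q$ we have $\theta=1$. Put $d_\pm=|F(1\pm t)-p|$. The function $\psi_{1\pm t}-\psi$ has constant sign and is $O(t)$, so $\Var\psi_{1\pm t}(\xi_1)=O(td_\pm)$. Hoeffding's variance formula gives $\Var U_n(1\pm t)=O(td_\pm/n+n^{-2})$. By Chebyshev's inequality,
\begin{align*}
 \Prob{|\hth-1|>t}&\le\Prob{U_n(1+t)<p}+\Prob{U_n(1-t)\ge p}\\
 &=O\left(\frac{t}{nt^{2-\eta}}+\frac1{(nt^{2-\eta})^2}\right).
\end{align*}
For $t=n^{-1/2-\eta/4}$ we have $nt^{2-\eta}=n^{\eta^2/4}\to\infty$.
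\end{proof}

It remains to prove Proposition~\ref{pr:constr}. Here is the plan. We join finitely many lattice points by arrows of length $1$ into closed loops, and put many small labelled particles near each point. A particle is within distance $1$ of a particle at the next point exactly when the latter has the smaller label. As the label of its centre grows, a unit disc then gains in front what it loses behind, and $\psi$ stays constant.

On one straight stretch the particles are $t\times\sqrt t$ rectangles facing each other at distance about $1\pm t$, as in the train tracks of Katz and Tao~\cite{kt}. A straight track has room for $1/t$ rectangles, which contribute only $t^2$ to $F$. A track that spirals at many scales has room for more. Such fine particles cannot be led around a corner, so we merge them in $r$ stages. Each stage creates an imbalance, which is carried off by an additional loop.

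\subsection{A spiral}

For $\gamma,T>0$ put $\omega(s)=\max(s,T^\gamma s^{1-\gamma})$. Given $\tau\ne\tau'$, write $\delta=\tau'-\tau$, and write $\Delta X=X(\tau')-X(\tau)$ for any function $X$.

\begin{lemma}\label{le:spiral}
There is an absolute constant $C$ with the following property. For $0<\gamma\le1/C$ and $T>0$ there are $T$-periodic real functions $X,Y,Z$, with $Y$ odd, $Z$ even and $|X|+Y^2+Z^2\le CT$, such that for all $\tau\neq\tau'$
\[
 (\Delta Y)^2+(\Delta Z)^2\le C\gamma\,\omega(|\delta|),\qquad
 D\sgn\delta\ge\tfrac12\,\omega(|\delta|),
\]
where $D=\delta+\Delta X+Z(\tau)\Delta Y$.
\end{lemma}

The lemma describes a rough vertical curve in the Heisenberg group. Kozhevnikov~\cite{kozh} built rough vertical curves from lacunary series, and Antonelli and Young~\cite{ay} showed that their dimension can exceed $2$. Related ways of beating the straight track appear in work on separated point--line pairs \cite{lz,hpvz}. We need the dependence on $\gamma$, so we give a proof.

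\begin{proof}
Scaling $\tau$ and $X$ by a factor, and $Y,Z$ by its square root, we may take $T=2\pi$. For $j,k\ge0$ put $c_j=\sqrt{2\gamma}\,2^{-(1-\gamma)j/2}$ and
\[
 I_{jk}(\tau)=\int_0^\tau\bigl(2^k\cos 2^js\,\cos2^ks-\mathbf 1_{j=k}2^{k-1}\bigr)ds .
\]
These functions are $2\pi$-periodic and bounded by $3/2$ in absolute value. Define
\[
 X=-\sum_{j,k}c_jc_kI_{jk},\qquad Y=\sum_jc_j\sin2^j\tau,\qquad Z=\sum_jc_j\cos2^j\tau .
\]
Let $w_j=\min(1,2^j|\delta|)$. Uniformly in $\gamma\le1/2$ we have $\sum c_j=O(1)$ and $(\sum c_jw_j)^2=O(\gamma|\delta|^{1-\gamma})$. This gives everything except the bound on $D$.

Now $D=\delta+\sum c_jc_kG_{jk}$, where
\[
 G_{jk}=\mathbf 1_{j=k}2^{k-1}\delta-\int_\tau^{\tau'}(\cos2^js-\cos2^j\tau)\,2^k\cos2^ks\,ds .
\]
If $2^k|\delta|\le1$, the integral is at most $2w_jw_k$ in absolute value. If $2^j|\delta|\le1<2^k|\delta|$, integration by parts gives the same bound. In the remaining case $w_j=w_k=1$, and the bound on $I_{jk}$ gives $|G_{jk}|\le5$. Hence
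\[
 D=\delta\Bigl(1+\gamma\sum_{k:\,2^k|\delta|\le1}2^{\gamma k}\Bigr)+O(\gamma|\delta|^{1-\gamma}).
\]
Since $2^\gamma-1\le\gamma$, the bracket is at least $\max(1,|\delta|^{-\gamma})$. Thus $D\sgn\delta\ge(1-O(\gamma))\,\omega(|\delta|)$.
\end{proof}

\subsection{Loops and windows}

Identify the plane with $\mathbb C$. Let $r$ be a positive integer and $x_j=4j+5$. Consider the counterclockwise loops
\[
 \Gamma_j=\partial[-x_j,x_j]^2\quad(0\le j<r),\qquad
 \Gamma_r=\partial\bigl([-x_r,x_r]\times[-1,x_r]\bigr).
\]
The bottom side of $\Gamma_r$ is the \emph{axis}. The lattice points on the loops are \emph{sites}, and an \emph{arrow} $u\to v$ joins consecutive sites of a loop. Distinct sites not joined by an arrow are at least $\sqrt2$ apart. A site $x+iy$ is \emph{even} or \emph{odd} according to the parity of $x+y$. The only sites on two loops are the $2r$ \emph{crossings} $\pm x_j-i$, $j<r$, and these are even.

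Take $X,Y,Z$ from Lemma~\ref{le:spiral} and define the rigid motions
\[
 R_\tau z=e^{i\tau}z,\qquad
 M_\tau z=e^{i\tau}\bigl(-i+X(\tau)+iY(\tau)+e^{i\arctan Z(\tau)}(z+i)\bigr).
\]
For an arrow $u\to v$, let $\Phi_\tau=M_\tau$ if the arrow lies in the axis, and $\Phi_\tau=R_\tau$ otherwise. Put
\[
 Q(s)=\{w\in\mathbb C:\ |\re w|\le s/1000,\ (\im w)^2\le s/1000\}.
\]
The \emph{$(\tau,s)$-window} of the arrow at $z\in\{u,v\}$ is $\Phi_\tau(z+(v-u)Q(s))$.

We need an elementary estimate. Let $A,A',\phi$ be real, with $s/10\le|A|\le1/100$ and $A'^2+\phi^2\le|A|/100$. Then for $w,w'\in Q(s)$,
\begin{equation}\label{eq:rod}
 \Bigl|\,\bigl|A+iA'+e^{i\phi}(1+w')-w\bigr|-1-A\Bigr|\le|A|/2 .
\end{equation}
Indeed, the inner complex number has real part within $|A|/25$ of $1+A$, and the square of its imaginary part is at most $|A|/4$.

\begin{lemma}\label{le:order}
Let $\gamma=1/(C_1r^2)$, where $C_1$ is a sufficiently large absolute integer. There is $\tau_0=\tau_0(r)>0$ such that the following holds whenever $T,|\tau|,|\tau'|\le\tau_0$ and $|\tau'-\tau|\ge h/2>0$. Given an arrow $u\to v$, put $s=\omega(h)$ if it lies in the axis, and $s=h$ otherwise. If $y$ is in its $(\tau,s)$-window at $u$ and $y'$ is in its $(\tau',s)$-window at $v$, then
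\begin{equation}\label{eq:order}
 \sgn(|y'-y|-1)=\sgn(\tau'-\tau).
\end{equation}
\end{lemma}

\begin{proof}
The isometry $z\mapsto(\Phi_\tau^{-1}z-u)/(v-u)$ sends $y$ to some $w\in Q(s)$, and $y'$ to $A+iA'+e^{i\phi}(1+w')$ with $w'\in Q(s)$. Here $A+iA'$ is the image of $\Phi_{\tau'}u$, and $\phi$ is the rotation angle of $\Phi_\tau^{-1}\Phi_{\tau'}$. We check that (\ref{eq:rod}) applies and that $A$ has the sign of $\delta$.

Off the axis, $\phi=\delta$ and $A+iA'=(e^{i\delta}-1)u/(v-u)$. So $A'=O(r|\delta|)$ and $A=c\delta+O(r\delta^2)$, where $c\ge5$ is the distance from $0$ to the line of the arrow. This suffices if $\tau_0$ is small.

On the axis, let $u=x-i$ and $\vartheta=\arctan Z(\tau)$. Then $\phi=\delta+\Delta\arctan Z$ and, with absolute implied constants,
\begin{align*}
 A+iA'&=e^{-i\vartheta}(\delta+\Delta X+i\Delta Y)+x(e^{i\phi}-1)+O(\sqrt{\tau_0}\,|\delta|)\\
 &=e^{-i\vartheta}D+i\sqrt{1+Z(\tau)^2}\,\Delta Y+x(e^{i\phi}-1)+O(\sqrt{\tau_0}\,|\delta|).
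\end{align*}
By Lemma~\ref{le:spiral}, $|\delta|\le2|D|=O(\tau_0)$ and $(\Delta Y)^2+\phi^2=O((\gamma+\tau_0)|D|)$. Hence
\[
 A=D\bigl(1+O(r\gamma+r\sqrt{\tau_0})\bigr),\qquad
 A'^2+\phi^2=O\bigl(r^2(\gamma+\tau_0)|D|\bigr).
\]
For large $C_1$ and small $\tau_0$ we get $A/D\ge1/2$, $|A|\le1/100$ and $A'^2+\phi^2\le|A|/100$. Finally, $|A|\ge\omega(h/2)/4\ge s/8$.
\end{proof}

\subsection{One generation of particles}

\emph{Parameters.} Let $b_0=-3$, $b_1=3$ and $b_{j+1}=\lfloor4b_j/3\rfloor$ for $j\ge1$. This sequence grows geometrically, while $1/\gamma=C_1r^2$. So we can fix a multiple $r$ of $3$ with
\[
 b_r-b_{r-1}>16/\gamma .
\]
From now on, constants may depend on $r$. The $m$th generation, for large $m$, uses $\lambda=2^m$ and
\begin{gather*}
 \ell=\lambda^{-b_r},\qquad h_j=\ell^2\lambda^{b_j},\qquad L_j=h_{j+1}/h_j,\qquad P=\lambda^{16/\gamma}+1,\\
 T=Ph_0,\qquad s_j=\omega(h_j),\qquad t_j=(h_j\ell)^{2/3}.
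\end{gather*}
Each $L_j$ is a power of $2$, and $P$ is odd. As $m\to\infty$, we have for $0\le j<r$
\begin{equation}\label{eq:scales}
 Ph_j=o(\ell),\qquad (L_j\ell)^2=o(s_j),\qquad t_j\le t_{j+1}=o(s_j).
\end{equation}
The first relation follows from the choice of $r$. It implies $T=o(\ell)$ and $s_j\le s_r=h_r=\ell$. The second holds for $j\ge1$ because $L_j^2\le\lambda^{2b_j/3}$ and $s_j\ge h_j$. It holds for $j=0$ because $L_0^2=\lambda^{12}$ and $s_0=P^\gamma h_0\ge\lambda^{13}\ell^2$. The third follows from $t_{j+1}^{3/2}=h_jL_j\ell$. The gain over a straight track is expressed by
\begin{equation}\label{eq:gain}
 t_0=\lambda h_0 .
\end{equation}

Put $H=P\ell\max_{j<r}L_j$. Since $16/\gamma<b_r/4$, we have $H=o(\ell^{1/4})$. Take the four points which cut $[1/(m+1),1/m]$ into five equal parts, and round them to $H\ZZ$. Let $I$ be the open interval between the inner two, and $I'$ the open interval between the outer two.

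\medskip
\emph{Labels and masses.} A particle belongs to a site. It has a mass, and one real label for each loop through that site. An axis site $x-i$ has as its \emph{level} the least $j$ with $|x|\le x_j$. All other sites of $\Gamma_r$ have level $r$.

A site of $\Gamma_r$ of level $j$ carries one particle of mass $h_j\ell$ for each label in
\[
 I\cap h_j(\ZZ+\tfrac12)\quad\text{if the site is even},\qquad
 I\cap h_j\ZZ\quad\text{if it is odd}.
\]

Next fix $j<r$, and write $L=L_j$ and $\chi_x(\tau)=\tau+Z(\tau)+Y(\tau)/x$. The particle with label $\tau=(a+\frac12)h_j$ at the crossing $\pm x_j-i$ receives the second label $\kappa=(k_\pm(a)+\frac12)\ell$, defined as follows.
\begin{itemize}
\item $k_+(a)$ is the largest integer $k\equiv a\pmod L$ with $k\ell\le\chi_{x_j}(\tau)$.
\item $k_-(a)=k_+(a^*)$, where $a^*$ is determined by
\[
 \lfloor a^*/(PL)\rfloor=\lfloor a/(PL)\rfloor,\quad a^*\equiv a\ (\mathrm{mod}\ L),\quad a^*\equiv-1-a\ (\mathrm{mod}\ P).
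\]
\end{itemize}
The point $\tau^*=(a^*+\frac12)h_j$ satisfies $\tau^*+\tau\in T\ZZ$ and $|\tau^*-\tau|\le L\ell$. Since $Y$ is odd and $Z$ is even, at both crossings $x-i$, $x=\pm x_j$, we have
\begin{equation}\label{eq:kappa}
 k_\pm(a)\equiv a\pmod L,\qquad \kappa-\chi_x(\tau)=O(L\ell).
\end{equation}
In particular $\kappa-\tau=o(\sqrt\ell)$, so $\kappa\in I'$.

By the Chinese remainder theorem, $a\mapsto a^*$ permutes the indices in use. So the total mass $\beta_j(\kappa)$ of the particles with second label $\kappa$ is the same at both crossings. Moreover, $\beta_j(\kappa)\le2\ell^2$. To see this, fix $k_+(a)$ and the residue of $a$ modulo $P$. Then $a$ is fixed modulo $PL$, and $\chi_{x_j}(\tau)-\tau$ is fixed, so $\tau$ is confined to an interval of length $L\ell$. This leaves at most $1+\ell/(Ph_j)$ values of $a$. Summing over the $P$ residues gives at most $2\ell/h_j$ particles.

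The other sites of $\Gamma_j$ carry the following particles.
\begin{itemize}
\item An even site: one with label $\kappa$ and mass $\beta_j(\kappa)$, whenever $\beta_j(\kappa)>0$.
\item An odd site above the axis: one of mass $h_j\ell$ for each label in $I'\cap\ell\ZZ$.
\item An odd site below the axis: one of mass $Lh_j\ell$ for each label in $I'\cap L\ell\ZZ$.
\end{itemize}

\emph{Regions.} A particle with label $\tau$ at the site $u$ occupies the following region.
\begin{enumerate}
\item[(a)] If $u$ is off the axis or is an endpoint of it: the disc of radius $\ell/2000$ about $R_\tau u$.
\item[(b)] If $u=x-i$ is a crossing of level $j$ and the second label is $\kappa$: the rectangle
\[
 \bigl\{M_\tau\bigl(u+ix(\kappa-\chi_x(\tau))+w\bigr):\ |\re w|\le h_j/2000,\ |\im w|\le\ell/2000\bigr\}.
\]
\item[(c)] If $u=-i$: the rectangle $M_{\tau-h_0/2}(u+t_0+Q(t_0))$.
\item[(d)] If $u$ is any other axis site, of level $j$: the rectangle $M_\tau(u+Q(t_j))$.
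\end{enumerate}
Every region lies within $O(\sqrt\ell)$ of $R_\tau u$, and in case (b) also of $R_\kappa u$. Along an arrow we always compare the labels belonging to the loop of that arrow.

\begin{lemma}\label{le:gen}
For all large $m$ the following statements hold.
\begin{enumerate}
\item[(i)] If $u\to v$, and $y,y'$ lie in the regions of particles at $u,v$ with labels $\tau,\tau'$, then $\tau\ne\tau'$ and \emph{(\ref{eq:order})} holds.
\item[(ii)] The regions are disjoint, and the ratio of mass to area is bounded uniformly in $m$.
\item[(iii)] The successors of a site carry the same total mass as its predecessors. This remains true if one fixes a particle at the site and counts only particles with a smaller label.
\item[(iv)] Each particle at $-i$ has a partner at $-1-i$ such that all distances between their regions lie in $(1,1+2t_0)$, and a partner at $1-i$ such that all distances lie in $(1-2t_0,1)$.
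\end{enumerate}
\end{lemma}

\begin{proof}
(i) and (iv). For an arrow off the axis, the labels differ by at least $\ell/2$. By Lemma~\ref{le:order} it suffices to show that each region lies in the window of size $\ell$ for its label. This is clear in case (a). In case (b), let $y$ be the point with parameter $w$. By (\ref{eq:scales}) and (\ref{eq:kappa}),
\[
 R_\kappa^{-1}y=e^{i(\tau-\kappa)}\bigl(u+ix(\kappa-\tau)+w+o(\ell)\bigr)
 =u+(\tau-\kappa)+w+o(\ell),
\]
where we used $iu=1+ix$. As $\tau-\kappa$ is real and $o(\sqrt\ell)$, this point lies in $u\pm iQ(\ell)$.

For an arrow in the axis, let $j$ be the smaller level of its two ends. If the levels differ, the end of level $j$ is a crossing and hence even. So the labels always differ by at least $h_j/2$. Regions of types (b) and (d) lie in their $(\tau,s_j)$-windows by (\ref{eq:scales}) and (\ref{eq:kappa}). At an endpoint $u$ of the axis we have $j=r$. There $M_\tau^{-1}R_\tau u-u$ has real part $O(T)$ and imaginary part $O(\sqrt T)$, so the disc lies in its $(\tau,\ell)$-window. Again Lemma~\ref{le:order} applies.

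A region of type (c) lies in the $(\tau-h_0/2,s_0)$-window. So Lemma~\ref{le:order} covers all particles at $\pm1-i$ except the two with label $\tau-h_0/2$. For these two, (\ref{eq:rod}) with $s=t_0$, $A=\pm t_0$ and $A'=\phi=0$ gives (iv), in agreement with (i).

(ii) Two labels at an axis site are separated by a label at a neighbouring site of $\Gamma_r$, so their regions are disjoint by (i). The discs at the other sites are plainly disjoint. A disc has area of order $\ell^2$ and mass at most $2\ell^2$. A rectangle of level $j$ has area of order $h_j\ell$, which is its mass.

(iii) At a site of $\Gamma_j$, $j<r$, other than a crossing, the two neighbours carry the same distribution of mass over labels. The same holds at an even site of $\Gamma_r$ other than a crossing. At an odd site of $\Gamma_r$, each neighbour has total mass $\ell|I|$, of which $\ell(\tau-\inf I)$ lies below any label $\tau$ of the site.

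Now consider a particle at $x_j-i$, and write its labels as $\inf I+(a+\frac12)h_j$ and $\inf I'+(k+\frac12)\ell$. By (\ref{eq:kappa}) and the choice of $H$, we have $a\equiv k\pmod L$. In units of $h_j\ell$, the mass with smaller label is
\begin{align*}
 a+L\lfloor k/L\rfloor&\quad\text{at the predecessors (left and below)},\\
 L\lfloor a/L\rfloor+k&\quad\text{at the successors (right and above)}.
\end{align*}
These numbers are equal. The total masses are given by the same expressions with $a=|I|/h_j-1$ and $k=|I'|/\ell-1$, both congruent to $-1$ modulo $L$. At $-x_j-i$ the roles of predecessors and successors are exchanged.
\end{proof}

\subsection{The density}

\begin{proof}[Proof of Proposition \ref{pr:constr}]
Multiply the masses of generation $m$ by $m^{-2}$. Spread each mass by a continuous function which vanishes outside its region and is $O(m^{-2})$; this is possible by Lemma~\ref{le:gen}(ii). Summing over $m\ge m_0$ gives a measure $\nu$ with a continuous density. Let $\nu_u$ be the total mass at the site $u$. By taking $m_0$ large, we make all regions as close to their sites as we please, and all $\nu_u<1/3$.

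Relation (\ref{eq:order}) also holds between different generations $m<m'$. Indeed, their labels differ by at least a constant times $m^{-2}$. The points $y,y'$ are within $O(2^{-m})$ of $R_\tau u$ and $R_{\tau'}v$, and $|R_{\tau'}v-R_\tau u|=1+c\delta+O(\delta^2)$ with $c\ge1$.

Let $y$ lie in a region at $u$. Then $B(y)$ contains all particles at $u$, those with smaller label at the successors, and those with larger label at the predecessors. It meets no others. The labels of any other generation are all smaller or all larger than those of $y$. So Lemma~\ref{le:gen}(iii), applied to each generation, gives
\begin{equation}\label{eq:nu}
 \nu(B(y))=\nu_u+\sum_{v:\,u\to v}\nu_v .
\end{equation}

It remains to remove the dependence on $u$. Form an undirected graph whose edges are the arrows from even to odd sites. Its components are single edges and $2r$ paths $v,u,v'$ with a right angle at a crossing $u$. Complete each path to a unit square by adding the vertex $v+v'-u$, of mass $0$. The new vertex is at distance at least $\sqrt2$ from all vertices except itself, $v$ and $v'$. Let $V(u)$ consist of $u$ and its neighbours in the completed graph. Then the right side of (\ref{eq:nu}) equals $\sum_{v\in V(u)}\nu_v$.

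Contract each component towards its centre by the factor $9/10$, so that $u$ moves to $\tilde u=u+\frac1{20}\sum_{v\in V(u)}(v-u)$. We claim that $|\tilde u-v|$ and $|\tilde u-\tilde v|$ are both less than $1$ if $v\in V(u)$, and both greater than $1$ otherwise. This is clear if $v\in V(u)$ or $|u-v|\ge\sqrt2$. In the remaining case, $u$ and $v$ are joined by an arrow which is not an edge. The nonzero vector $\tilde u-u$ then satisfies $\langle\tilde u-u,v-u\rangle\le0$, with strict inequality unless $u$ is a corner of the loop. The same holds with $u$ and $v$ exchanged, and they are not both corners. This proves the claim.

Let $c_u=1/2$ on single edges and $c_u=1/3$ on squares. For each vertex $u$, add to $\nu$ a continuous bump of mass $c_u-\nu_u$ supported very close to $\tilde u$. If $y$ lies in a region at $u$ or in the bump at $\tilde u$, then $B(y)$ now has mass $\sum_{v\in V(u)}c_v=1$. By continuity this extends to the whole support. Each single edge has mass $1$ and the squares together have mass $8r/3$, so the total mass is an integer $q_0$. Add $q-q_0$ small bumps of mass $1$, far from each other and from the rest, and divide by $q$. The result is a continuous, compactly supported probability density with $\psi=1/q$ on $K$. In particular, $F(1)=1/q$.

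Generation $m$ has $|I|/h_0-1$ particles at $-i$. Each of them, and each of their partners, now has mass $q^{-1}m^{-2}t_0^{3/2}$. By Lemma~\ref{le:gen}(iv) and (\ref{eq:gain}),
\[
 |F(1\pm2t_0)-1/q|\ge c\,q^{-2}m^{-6}\,t_0^3/h_0=c\,q^{-2}m^{-6}\lambda\,t_0^2
\]
for some $c>0$. Here $t_0=\lambda^{-2b_r-2}$ and $\lambda=2^m$, so consecutive values of $t_0$ have a fixed ratio. Since $F$ is monotone, the proposition follows with $\eta=1/(2b_r+3)$.
\end{proof}

\section{Examples}\label{se:ex}

\subsection{Connected support}

Let $g$ be bounded, positive on a connected open set $G$, and zero elsewhere. Let the norm and $p$ be arbitrary. The distances between points of $G$ form an interval, which contains $\theta$ because $0<p<1$. So there is a $z$ with $\|z\|=\theta$ for which $G\cap(G-z)$ is a nonempty open set. Then $\rho(z)>0$, and (\ref{eq:f}) gives $f(\theta)>0$. By Theorem~\ref{th:1}, every interpoint quantile is asymptotically normal with positive variance.

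\subsection{Two intervals}

Let $g=1/2$ on $[0,1]\cup[2,3]$, and let $p=1/2$. Then $\theta=1$, $\zeta=0$, and for $0\le t\le1$
\[
 F(1+t)=\tfrac12+\tfrac14t^2,\qquad F(1-t)=\tfrac12-\tfrac12t^2 .
\]
If $n_1$ and $n_2$ points fall into the two intervals, then
\[
 n\bigl(U_n(1)-\tfrac12\bigr)=\frac{(n_1-n_2)^2-n}{2(n-1)}\xrightarrow{d}\frac{W^2-1}2
\]
with $W$ standard normal. The variance of $U_n(1\pm t)-U_n(1)$ is $O(t^3/n+t^2/n^2)$, which is $o(n^{-2})$ for $t=O(n^{-1/2})$. Hence
\[
 \Prob{n^{1/2}(\hth-1)\le x}\to
 \begin{cases}
 \Prob{W^2\ge1+x^2},&x<0,\\
 \Prob{W^2\ge1-x^2/2},&x\ge0.
 \end{cases}
\]
Here the degeneracy of $U_n$ and the flatness of $F$ balance exactly, and the median has a non-normal limit at the usual rate. So continuity cannot be omitted from Theorem~\ref{th:2}(ii) when $d=1$.

\end{document}
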